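# When few multipliers suffice for dual decomposition of global terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Segmentation energies often contain a global term that depends on a few statistics of the labeling. Dual decomposition handles such a term with separate multipliers for every pixel. Vicente, Kolmogorov and Rother proved that, for two labels and a convex function of the foreground area, one common multiplier is optimal whatever the rest of the energy is. We determine exactly when a reduction of this kind holds, for finite-valued energies with any number of labels and any $d$ linear statistics. It holds if and only if it holds in every subproblem with at most $d+1$ free pixels, and $d+1$ cannot be lowered in general.

For two labels and a function of the area we prove two further extensions. For an arbitrary function, we find the exact worst-case number of distinct multipliers, and show that one parametric minimization still gives the optimal decomposition if the remaining energy is submodular. For a convex function, we find the largest possible gain from higher-order multipliers. This yields sharp estimates for an extended decomposition that those authors left for future work.

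## 1. Introduction

Global terms arise naturally in image labeling. They express prior knowledge about the size of an object [16] or about a histogram [17]. They also appear when the color models of GrabCut [13] are minimized out of the energy [15]. The resulting problems are typically NP-hard, and a common remedy is dual decomposition: the global term and the remaining energy are minimized separately, and multipliers are tuned to maximize the sum of the two minima. The multipliers in use are of three kinds:

- One multiplier per *statistic*, such as the area [8]. The dual problem is then very small.
- One multiplier per *pixel and label* [14, 16, 17]. This is the standard choice.
- Multipliers on *groups of pixels* [9, 15]. The bound can be tighter, but the subproblems become harder.

We ask what is lost by using the first kind. Our starting point is Theorem 4.1 of Vicente, Kolmogorov and Rother [15], which we call the *area theorem*. It says that the first two kinds give the same bound for two labels and a convex function of the area. It does not cover more labels, other statistics, non-convex functions or the third kind of multipliers. We extend it in each of these directions, with matching converses or examples.

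Sec. 2 sets up the problem and reviews earlier work. Sec. 3 expresses the worst-case loss through a convex envelope. Sec. 4 gives the main theorem, a necessary and sufficient local condition for the loss to vanish, and works out the answer for histograms, several regions and superpixels. The next two sections return to two labels and the area. Sec. 5 removes the convexity assumption, while sec. 6 keeps it and allows multipliers on groups of pixels.

## 2. Problem Formulation

Let $V$ be a set of $n$ pixels and $\mathcal L$ a set of $L\ge2$ labels. We identify a labeling $x\in\mathcal L^V$ with its indicator vector in $\mathbb R^{V\times\mathcal L}$, so that $\langle y,x\rangle=\sum_p y_p(x_p)$. The energy is $E=E^1+E^2$, where $E^2$ is the global term. All energies take finite real values.

Our running example is the joint segmentation and appearance energy of [15], with $\mathcal L=\{0,1\}$:

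$$E^1(x)=\sum_k h_k(n_k^1)+\sum_{(p,q)}w_{pq}|x_p-x_q|,\qquad E^2(x)=h(|x|).\tag{1}$$

Here $|x|$ is the foreground area and $w_{pq}\ge0$. The pixels are partitioned into color bins; bin $k$ has $n_k$ pixels, of which $n_k^1$ are foreground. With $g(z)=z\log z$, the functions in (1) are $h_k(z)=-g(z)-g(n_k-z)$ and $h(z)=g(z)+g(n-z)$.

**The lower bound** Dual decomposition maximizes $\Phi=\Phi^1+\Phi^2$, where

$$\Phi^1(y)=\min_x[E^1(x)-\langle y,x\rangle],\qquad \Phi^2(y)=\min_x[E^2(x)+\langle y,x\rangle].\tag{2}$$

The first minimum may have to be replaced by a relaxation. As in [15], we therefore allow any real function $\Phi^1$ that is *admissible*, meaning that

$$\Phi^1(y')\ge\Phi^1(y)+\min_x\langle y-y',x\rangle\qquad\text{for all }y,y'.\tag{3}$$

The exact minimum and its LP relaxations are admissible. Condition (3) implies continuity, but not concavity.

By (3), adding a constant to all entries of $y_p(\cdot)$ leaves $\Phi$ unchanged. With two labels we always set $y_p(0)=0$ and regard $x,y$ as vectors in $\mathbb R^V$. Changing one coordinate at a time shows that (3) is then equivalent to the assumption on $\Phi^1$ in the area theorem.

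**Reduced multipliers** Let $A$ be a real matrix, and call $Ax$ the statistics of $x$. Let $Q$ be the convex hull of all labelings, and put $Z=AQ$ and $d=\dim Z$. Thus $d$ is at most the number of statistics.

We call the pair $(E^2,A)$ *reducible* if, for every admissible $\Phi^1$, the function $\Phi$ has a maximizer of the form $y=A^\top\lambda$. The dual problem then has only $d$ effective variables instead of $n(L-1)$. The area theorem states that the pair $E^2(x)=h(|x|)$, $Ax=|x|$ is reducible if $2h(m)\le h(m-1)+h(m+1)$ for $0<m<n$.

**Related work** Guignard and Kim [6] compared one multiplier per variable with one per constraint in integer programming, and gave a necessary condition for the former to be strictly better. Sec. 3 uses the same convex-hull view of the dual. Lim, Jung and Kohli [8] use one multiplier per statistic to impose hard constraints. Mezuman et al. [9] show that multipliers on edges can improve the bound for functions of the area.

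When $E^1$ is unary, two special cases of our question are covered by duality theorems for M-convex functions [10] and integrally convex functions [3, 11]. Each of these classes has its own local characterization. We discuss them in sec. 4.1. We know of no earlier local criterion for arbitrary statistics.

## 3. Rewriting the loss via convex envelopes

We first show that unary energies are the hardest case. Write

$$\Phi_c(y)=\min_x\langle c-y,x\rangle+\Phi^2(y)$$

for the bound corresponding to $E^1(x)=\langle c,x\rangle$. Its maximum is $\Phi_c(c)=\Phi^2(c)=\min_xE(x)$.

Call $y$ *saturated* if, for every pixel $p$ and label $a$, some minimizer of $E^2(x)+\langle y,x\rangle$ has $x_p=a$. The next proof uses the familiar subtraction of min-marginals. A similar step is applied to two extreme pixels in [15].

**Lemma 3.1.** *For every admissible $\Phi^1$, the function $\Phi$ has a saturated maximizer. If $c$ is saturated, then it is the only maximizer of $\Phi_c$, up to a constant at each pixel.*

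*Proof.* Start from any $y$ and visit each pair $(p,a)$ once. Lower $y_p(a)$ by

$$\min_{x:\,x_p=a}[E^2(x)+\langle y,x\rangle]-\Phi^2(y)\ \ge 0.$$

This preserves $\Phi^2$ and all current minimizers, and ensures a minimizer with $x_p=a$. By (3) it does not decrease $\Phi^1$. The final vector is saturated and at least as good as the initial one.

Saturated vectors form a closed set and satisfy $y_p(a)-y_p(a')\le\max E^2-\min E^2$. After one entry per pixel is normalized to zero, this set is compact, so the maximum is attained.

Now let $c$ be saturated and let $y$ maximize $\Phi_c$. The bound is tight, so every minimizer of $E^2(x)+\langle c,x\rangle$ also minimizes $\langle c-y,x\rangle$. Every label of $p$ occurs in such a minimizer. Hence $c_p(\cdot)-y_p(\cdot)$ is constant. □

Let $F$ be the convex envelope of $E^2$ on $Q$, that is, the largest convex function not exceeding $E^2$ on labelings. Equivalently, $F(u)$ is the least expected value of $E^2$ over random labelings with mean $u$. It is piecewise linear, agrees with $E^2$ on labelings, and satisfies $\Phi^2(y)=\min_{u\in Q}[F(u)+\langle y,u\rangle]$. Define

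$$H(z)=\min\{F(u):u\in Q,\ Au=z\},\qquad \Delta=\max_{u\in Q}\,[F(u)-H(Au)].$$

If $E^2(x)=h(Ax)$, then $H$ is the convex envelope of $h$.

**Lemma 3.2.** *For every admissible $\Phi^1$ there is a $\lambda$ with $\Phi(A^\top\lambda)\ge\max\Phi-\Delta$. For some $c$ we have $\Phi_c(A^\top\lambda)\le\max\Phi_c-\Delta$ for all $\lambda$.*

*Proof.* Consider minimizing $\langle c,u\rangle+F(u')$ over $u,u'\in Q$ subject to $Au'=Au$. LP duality for this constraint gives

$$\max_\lambda\Phi_c(A^\top\lambda)=\min_{u\in Q}[\langle c,u\rangle+H(Au)].\tag{4}$$

The right side is at least $\Phi^2(c)-\Delta$. Take $c$ to be a maximizer of $\Phi$ and $\lambda$ a maximizer in (4). By (3),

$$\Phi(A^\top\lambda)\ge\Phi^1(c)+\Phi_c(A^\top\lambda)\ge\Phi(c)-\Delta.$$

For the second claim, let $u$ attain $\Delta$. Let $-c$ be a subgradient of $F$ at $u$, which exists because $F$ is piecewise linear. Then $\max\Phi_c=\langle c,u\rangle+F(u)$, whereas (4) is at most $\langle c,u\rangle+H(Au)$. □

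## 4. Optimization via reduced multipliers

The quantity $\Delta$ involves all pixels at once. We now show that its vanishing is a local property.

A face of $Q$ is obtained by restricting each pixel $p$ to a non-empty set of labels $\mathcal L_p$. Its dimension is $\sum_p(|\mathcal L_p|-1)$. On a face, $F$ depends only on the labelings in that face.

**Theorem 4.1.** *Let $E^2:\mathcal L^V\to\mathbb R$ and $A$ be arbitrary, and let $d=\dim AQ$. The following are equivalent:*

*(a) The pair $(E^2,A)$ is reducible.*

*(b) For every $c$, the function $\Phi_c$ has a maximizer of the form $A^\top\lambda$.*

*(c) $F(u)=F(u')$ whenever $u,u'\in Q$ and $Au=Au'$.*

*(d) $F(u)=F(u')$ whenever $Au=Au'$ and $u,u'$ lie in a common face of $Q$ of dimension at most $d+1$.*

*For every $d\ge1$, the equivalence fails if $d+1$ is replaced by $d$, even for two labels and $E^2(x)=\|Ax\|^2$.*

The proof is deferred to the Appendix. A face of dimension at most $d+1$ fixes the labels of all but at most $d+1$ pixels. Applying the equivalence of (a) and (c) to subproblems, we conclude that **a pair is reducible if and only if all its subproblems with at most $d+1$ free pixels are reducible.**

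To recover the area theorem, take $d=1$. The faces to be checked are squares with corner values $h(m-1),h(m),h(m),h(m+1)$. At the center of such a square,

$$F=\min\{h(m),\ \tfrac12h(m-1)+\tfrac12h(m+1)\}.$$

The center has area $m$, so (d) forces $2h(m)\le h(m-1)+h(m+1)$. Conversely, under this inequality $F$ is affine on each side of the diagonal of area $m$, and so depends only on the area. Thus the hypothesis of the area theorem is exactly (d), and it is necessary as well as sufficient.

For a more general example, partition the image into $J$ regions and let $E^2$ be a function $h$ of their label histograms. Then $d=J(L-1)$. Up to permutations within regions, a face in (d) is specified by the histograms of its fixed pixels and by the regions and allowed labels of its free pixels. For fixed $J$ and $L$, reducibility is therefore decided by a bounded number of bounded-size tests per entry of the table of $h$.

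### 4.1. Histograms, regions and superpixels

In three cases the answer has a closed form. We need two definitions.

Let $h$ be defined on a finite subset of $\mathbb Z^L$ and equal $+\infty$ elsewhere. It is *M-convex* if, for all $m,m'$ in its domain and all $i$ with $m_i>m'_i$, there is a $j$ with $m_j<m'_j$ and

$$h(m-e_i+e_j)+h(m'+e_i-e_j)\le h(m)+h(m'),\tag{5}$$

where the $e_i$ are unit vectors. We use three results from [10]:

- **(M1)** If the domain is the set of all histograms of $n$ pixels, then $h$ is M-convex as soon as every pair with $\|m-m'\|_1=4$ satisfies (5) for some such $i,j$ (Theorem 6.4).
- **(M2)** The min-convolution of M-convex functions with finite domains is M-convex (Theorem 6.13).
- **(M3)** For M-convex $t,h$ with a common finite domain, some $\lambda$ satisfies $\min(t+h)=\min(t-\langle\lambda,\cdot\rangle)+\min(h+\langle\lambda,\cdot\rangle)$ (Theorem 8.17).

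Next, let $h$ be defined on an integer box. Restrict it to the integer points between $\lfloor z\rfloor$ and $\lceil z\rceil$, and let $\tilde h(z)$ be the value at $z$ of the convex envelope of this restriction. The function $h$ is *integrally convex* if $\tilde h$ is convex [3].

**Corollary 4.2.** *Let $E^2(x)=h(Ax)$, where $h$ is defined on the attainable values of $Ax$.*

*(i) If $Ax$ is the label histogram, the pair is reducible if and only if $h$ is M-convex.*

*(ii) If $L=2$ and $Ax$ lists the foreground areas in the regions of a partition of $V$, the pair is reducible if and only if $h$ is integrally convex.*

*(iii) If $L=2$ and $Ax=\sum_pw_px_p$, with positive weights that are not all equal, the pair is reducible if and only if $h$ is affine.*

*Proof.* (i) Let $h$ be M-convex. The function $t(m)=\min_{Ax=m}\langle c,x\rangle$ is the min-convolution of the $n$ M-convex functions $e_a\mapsto c_p(a)$. By (M2) and (M3), some $\lambda$ satisfies $\Phi_c(A^\top\lambda)=\min(t+h)=\max\Phi_c$. This is (b).

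Conversely, assume (c) and let $\|m-m'\|_1=4$. Write $m=z+e_i+e_{i'}$ and $m'=z+e_j+e_{j'}$, where $z=\min(m,m')$. Fix $n-2$ pixels with histogram $z$. Split one remaining pixel equally between $i,i'$ and the other between $j,j'$, and call the resulting point $u$. Then

$$2F(u)=2H\big((m+m')/2\big)\le h(m)+h(m').$$

Every coupling of two fair coins is a mixture of the two deterministic couplings. Hence $2F(u)$ is the smaller of

$$h(z+e_i+e_j)+h(z+e_{i'}+e_{j'})\quad\text{and}\quad h(z+e_i+e_{j'})+h(z+e_{i'}+e_j).$$

This remains true if $i=i'$ or $j=j'$. Both sums have the form of the left side of (5), so (M1) applies.

(ii) A vertex $u$ of $\{u\in Q:Au=z\}$ has at most one fractional pixel in each region, so $F(u)=\tilde h(z)$. If (c) holds, then $\tilde h=H$, which is convex. Conversely, the values at the vertices give $F\le\tilde h\circ A$ by convexity of $F$. If $\tilde h$ is convex, the definition of $F$ gives the opposite inequality, and (c) follows.

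(iii) An affine $h$ clearly satisfies (c). Conversely, assume $F=H\circ A$. Let $p,q$ have the smallest and largest weight. Fix the other pixels, with total foreground weight $z$.

On the resulting square, $F$ is affine on two triangles with a common diagonal. The image of that diagonal has length $w_q\pm w_p>0$. So $H$ is affine on two overlapping intervals, and hence on their union $[z,z+w_p+w_q]$.

Now switch the other pixels to foreground one at a time, starting from $z=0$. Each step raises $z$ by less than $w_p+w_q$. Consecutive intervals therefore overlap in positive length, and together they cover $Z$. Thus $H$ is affine, and $h(Ax)=F(x)=H(Ax)$. □

For unary $E^1$, the "if" parts of (i) and (ii) are known duality results [10, 11]; Theorem 4.1 carries them over to all admissible $\Phi^1$. The converse in (i) is analogous to the maximal domain theorem of Gul and Stacchetti [7], with pixels as buyers and multipliers as prices.

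**Examples** The $L$-label version of (1) has global term $\sum_a g(m_a)$, where $m$ is the label histogram. This is M-convex, so $L-1$ multipliers suffice, even if the first subproblem is replaced by its LP relaxation.

In binary video segmentation, let $m_j$ be the area in frame $j$. A sum of convex functions of the $m_j$ and of the differences $m_i-m_j$ is integrally convex [11, Example 2.3], so one multiplier per frame suffices.

Part (iii) shows that the area theorem fails for every non-affine $h$ once pixels are replaced by superpixels of unequal size.

## 5. Non-convex functions of the area

From now on $L=2$ and $E^2(x)=h(|x|)$. In this section $h:\{0,\dots,n\}\to\mathbb R$ is arbitrary; for instance, it may favor several distinct object sizes.

Call an integer $m$ a *contact point* if $h(m)=H(m)$. Both $0$ and $n$ are contact points. Let $r$ be the largest distance between consecutive contact points, so that $r=1$ exactly when $h$ is convex.

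**Theorem 5.1.** *For every admissible $\Phi^1$, the function $\Phi$ has a maximizer with at most $r$ distinct entries. For some unary $E^1$, the maximizer is unique and has exactly $r$ distinct entries.*

*Proof.* Let $y$ be a saturated maximizer. Number the pixels so that $y_1\le\dots\le y_n$, and put $s(m)=y_1+\dots+y_m$. The minimizers of $h(|x|)+\langle y,x\rangle$ are the labelings that select $m$ smallest entries, where $m$ minimizes $h+s$. Let $\alpha$ and $\beta$ be the smallest and largest such $m$.

Pixel $1$ is background in some minimizer, whose area is at least $\alpha$. Hence $y_1=y_{\alpha+1}$. Likewise, pixel $n$ is foreground in a minimizer of area at most $\beta$, so $y_\beta=y_n$.

Suppose that $y$ is not constant. Then $y_{\alpha+1}<y_\beta$, so the convex function $s$ lies strictly below its chord between $\alpha$ and $\beta$. Since $h+s$ is minimal at both ends, $h$ lies strictly above its own chord there. No contact point lies strictly between $\alpha$ and $\beta$, so $\beta-\alpha\le r$. All values of $y$ occur among $y_{\alpha+1},\dots,y_\beta$, which proves the first claim.

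For the second, take consecutive contact points $\alpha$ and $\beta=\alpha+r$, and let $-\lambda$ be the slope of $H$ between them. Then $h(m)+\lambda m$ is minimal at $\alpha,\beta$ and strictly larger in between. Choose $v_{\alpha+1}<\dots<v_\beta$ with sum zero. Set $v_i=v_{\alpha+1}$ for $i\le\alpha$ and $v_i=v_\beta$ for $i>\beta$.

The partial sums of $v$ agree at $\alpha$ and $\beta$, and are no smaller outside $[\alpha,\beta]$. So for $c=\lambda\mathbf 1+\varepsilon v$ with small $\varepsilon>0$, both areas remain optimal. The foreground sets

$$\{1,\dots,\alpha+1\}\setminus\{i\}\quad(i\le\alpha+1),\qquad \{1,\dots,\beta-1\}\cup\{i\}\quad(i\ge\beta)$$

are therefore minimizers, and they show that $c$ is saturated. It has $r$ distinct entries, and Lemma 3.1 gives uniqueness. □

Although a constant vector need not be optimal, evaluating $\Phi^1$ at constant vectors still yields a bound at least as good as $\max\Phi$. For the rest of this section and in sec. 6, let $\Phi^1$ be the exact minimum (2). Define

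$$f(m)=\max_\lambda[\Phi^1(\lambda\mathbf 1)+\lambda m],\qquad B=\min_{m\in\{0,\dots,n\}}[f(m)+h(m)].\tag{6}$$

The function $f$ is the convex envelope of $m\mapsto\min_{|x|=m}E^1(x)$.

We identify labelings with their foreground sets. If $E^1$ is submodular, parametric minimization gives a chain $\emptyset=S_0\subset\dots\subset S_t=V$ and breakpoints $\lambda_1<\dots<\lambda_t$ such that both $S_{i-1}$ and $S_i$ minimize $E^1(S)-\lambda_i|S|$ [4]. In that case put $y_p^*=\lambda_i$ for $p\in S_i\setminus S_{i-1}$.

**Theorem 5.2.** *For all $E^1$ and $h$ we have $\max\Phi\le B\le\min E$. If $h$ is convex or $E^1$ is submodular, then $\max\Phi=B$. In the submodular case, the same vector $y^*$ maximizes $\Phi$ for every $h$.*

*Proof.* Since $f(|x|)\le E^1(x)$, we have $B\le\min E$.

Given $y$ and $m$, let $s(m)$ again be the sum of the $m$ smallest entries. Choose $\lambda$ weakly separating these entries from the others. Then $\min_x\langle y-\lambda\mathbf 1,x\rangle=s(m)-\lambda m$, and (3) gives

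$$\Phi(y)\le\Phi^1(y)+s(m)+h(m)\le\Phi^1(\lambda\mathbf 1)+\lambda m+h(m)\le f(m)+h(m).$$

Thus $\max\Phi\le B$.

By LP duality, $\max_\lambda\Phi(\lambda\mathbf 1)=\min_{z\in[0,n]}[f(z)+H(z)]$. Both functions have integer breakpoints, so this equals $B$ when $h$ is convex.

Finally, let $E^1$ be submodular. For any $S$, submodularity and the optimality of $S_{i-1}$ give

$$E^1(S\cap S_i)-E^1(S\cap S_{i-1})\ \ge\ E^1\big((S\cap S_i)\cup S_{i-1}\big)-E^1(S_{i-1})\ \ge\ \lambda_i\,|(S\cap S_i)\setminus S_{i-1}|.$$

Summing over $i$ shows that $\Phi^1(y^*)=E^1(\emptyset)=f(0)$. The slope of $f$ on $[|S_{i-1}|,|S_i|]$ is $\lambda_i$, so the $m$ smallest entries of $y^*$ sum to $f(m)-f(0)$. Hence $\Phi(y^*)=B$. □

The vector $y^*$ is Fujishige's minimum-norm base [4], which was applied to size constraints in [12]. Theorem 5.2 identifies it as an optimal decomposition for every function of the area. In particular, if $E^1$ is represented by a graph cut, one parametric maxflow [5] solves the dual problem without any assumption on $h$.

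For general $E^1$ and $h$, the bound $B$ can be strictly better than every choice of $y$. Take $n=2$, let $E^1$ be the indicator of $x_1=x_2$, and let $h=(0,1,0)$. Then $B=1$. The convex envelopes of both terms vanish at $(\frac12,\frac12)$, so $\max\Phi=0$.

## 6. Extended decompositions

Now let $h$ be convex, so that $B$ is the bound given by a single multiplier. Let $\mathcal C$ be a family of subsets of $V$ containing all singletons. A *$\mathcal C$-multiplier* is a sum $\phi(x)=\sum_{C\in\mathcal C}\phi_C(x_C)$ of arbitrary real functions. It gives the bound

$$\Psi(\phi)=\min_x[E^1(x)-\phi(x)]+\min_x[h(|x|)+\phi(x)].$$

Join two pixels if they lie in a common member of $\mathcal C$, and let $b$ be the size of the largest connected component of this graph. For an integer $m$ define

$$\gamma_b(m)=\max\,\big[(1-t)h(\alpha)+t\,h(\beta)-h(m)\big],$$

where the maximum is over integers $0\le\alpha\le\beta\le n$ and $t\in[0,1]$ with $\beta-\alpha\le b$ and $(1-t)\alpha+t\beta=m$. Note that $\gamma_1=0$, in agreement with the area theorem.

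**Theorem 6.1.** *Let $h$ be convex and let $m^*$ attain the minimum in (6). For every $E^1$ and every $\mathcal C$-multiplier,*

$$\Psi(\phi)\le B+\gamma_b(m^*).$$

*For every convex $h$ and every $\mathcal C$, there are a submodular pairwise $E^1$ and a $\mathcal C$-multiplier with $\Psi(\phi)=B+\max_m\gamma_b(m)$.*

The upper bound uses a rounding argument of Shapley–Folkman type, as in [1].

*Proof.* Since $f$ is a convex envelope in one variable, there are labelings $x^0,x^1$ and $t\in[0,1]$ with

$$(1-t)|x^0|+t|x^1|=m^*,\qquad (1-t)E^1(x^0)+tE^1(x^1)=f(m^*).$$

Put $\bar\phi=(1-t)\phi(x^0)+t\phi(x^1)$. The first minimum in $\Psi$ is at most $f(m^*)-\bar\phi$.

Let there be $K$ components. For $\sigma\in\{0,1\}^K$, form the labeling that follows $x^{\sigma_k}$ on component $k$. Its area and its value of $\phi$ are affine in $\sigma$, so we extend both to $[0,1]^K$.

Minimize $\phi$ over this cube subject to area $m^*$. The point $(t,\dots,t)$ is feasible, so the optimum is at most $\bar\phi$. An optimal vertex has at most one fractional coordinate. Round it at random, preserving its mean. The area then has mean $m^*$ and takes at most two values, at distance at most $b$. Hence the second minimum in $\Psi$ is at most $h(m^*)+\gamma_b(m^*)+\bar\phi$. Adding the two estimates proves the bound.

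For sharpness we may assume $\max_m\gamma_b(m)>0$, since unary multipliers already attain $B$. Let $\alpha<m<\beta$ attain this maximum, and put $\tau=(h(\beta)-h(\alpha))/(\beta-\alpha)$. Choose a connected set $W$ of $\beta-\alpha$ pixels and a spanning tree of $W$. Prescribe labels outside $W$, with exactly $\alpha$ foreground pixels.

Let $E^1(x)$ be $-\tau|x|$ plus a large penalty for each cut tree edge and each violated prescription. Only two labelings avoid the penalties, and both have $E=h(\alpha)-\tau\alpha$. The function $\phi=E^1$ is a $\mathcal C$-multiplier, and $\Psi(\phi)=\min E=h(\alpha)-\tau\alpha$. Mixing the two labelings gives $f(m)\le-\tau m$. Therefore

$$\Psi(\phi)-B\ge h(\alpha)+\tau(m-\alpha)-h(m)=\gamma_b(m),$$

and the upper bound gives equality. □

**The appearance model** For energy (1), the extended decomposition in [15, eq. (13)] uses $\phi=\langle y,x\rangle+\sum_ky_kh_k(n_k^1)$ with $y_k\le1$. Its authors observed no improvement in preliminary tests and left the matter open. The next result covers arbitrary multipliers on the bins.

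**Corollary 6.2.** *Consider energy (1). Let $b$ be the size of the largest bin and let $\mu=\min(m^*,n-m^*)$. If $\phi$ is a sum of functions of individual bins, then $\Psi(\phi)-B\le b\log2$. If $\mu>b$, then also*

$$\Psi(\phi)-B\le\frac{n\,b^2}{8(\mu-b)(n-\mu+b)}.\tag{7}$$

*Proof.* We have $h''(z)=1/z+1/(n-z)$, so $h(z)-g(z-\alpha)-g(\beta-z)$ is concave on $[\alpha,\beta]$. The gap between $h$ and its chord is therefore at most the corresponding gap for $g(z-\alpha)+g(\beta-z)$, whose maximum is $(\beta-\alpha)\log2$.

The gap is also at most $\frac18(\beta-\alpha)^2\max_{[\alpha,\beta]}h''$. Since $[\alpha,\beta]\subseteq[m^*-b,m^*+b]$, this gives (7). □

Pixels fixed by the user can be eliminated beforehand. This only restricts $h$ to a subinterval, so both estimates remain valid, with $n$ and $m^*$ counted over the whole image.

**Tightness** The decomposition of [15] can strictly improve the bound, and it matches these estimates. Take an odd number $K$ of bins of the same even size $b$, and let $w_{pq}=0$. Then $f$ is the constant $-Kg(b)$, so $B=-Kg(b)+h(n/2)$.

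The choice $y=0$, $y_k=1$ gives $\Psi=\min E$. The energy is concave in the counts $n_k^1$, because it is an infimum over color models of affine functions of these counts [15]. It is therefore minimized without splitting any bin, and

$$\Psi-B=h\Big(\frac{n+b}{2}\Big)-h\Big(\frac n2\Big)\ge\frac{b^2}{2n},$$

where we used $h''\ge4/n$. For $K=1$ the gain is exactly $b\log2$. For $K\ge3$ the right side of (7) is $\frac{b^2}{2n}(1-4/K^2)^{-1}$, so (7) is asymptotically attained as $K$ grows.

## 7. Conclusions and future work

Whether a global term can always be dualized with one multiplier per linear statistic is decided by its subproblems with at most $d+1$ free pixels. The area theorem is the simplest instance of this criterion. For two labels and a submodular remaining energy, its algorithmic conclusion extends to every function of the area. For the appearance model, multipliers on bins of size at most $b$ gain only $O(b^2/n)$, provided $\mu-b$ is at least a fixed fraction of $n$.

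These results compare lower bounds with one another. They do not close the gap to the minimum energy, and we have not measured the gains on real images. It would be useful to extend Theorem 4.1 to global terms with infinite values, which would cover hard constraints on the statistics.

## Appendix: Proof of Theorem 4.1

Condition (c) says that $\Delta=0$. Lemma 3.2 therefore gives (b)⇒(c)⇒(a). The implications (a)⇒(b) and (c)⇒(d) are immediate. We now assume (d) and prove (c) by constructing a convex function $G$ on $Z$ with $F=G\circ A$.

For $z\in Z$, call $Q_z=\{u\in Q:Au=z\}$ the fiber over $z$. If $T$ is a face of $Q$, then $T\cap Q_z$ is a face of $Q_z$, possibly empty. Suppose that $u\in Q_z$ and that $T$ is the smallest face of $Q$ containing $u$. Then $u$ is in the relative interior of $T$. Hence $T\cap Q_z$ contains $u$ in its relative interior and has dimension $\dim T-\dim AT$. Two facts follow:

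1. Every edge of a fiber lies in a face of $Q$ of dimension at most $d+1$.
2. A point is a vertex of its fiber if and only if it lies in a face of $Q$ on which $A$ is injective.

**Definition of $G$** By fact 1 and (d), $F$ takes equal values at adjacent vertices of $Q_z$. The graph of a polytope is connected, so $F$ takes a single value on all vertices of $Q_z$. Call this value $G(z)$. Convexity of $F$ gives

$$F(u)\le G(Au)\qquad\text{for all }u\in Q.\tag{8}$$

Every labeling is a vertex of its fiber, so

$$G(Ax)=E^2(x)\qquad\text{for all labelings }x.\tag{9}$$

If $A$ is injective on a face $T$, fact 2 gives $G=F\circ(A|_T)^{-1}$ on $AT$. These finitely many closed sets $AT$ cover $Z$, so $G$ is continuous.

**Local convexity of $G$** If $d=0$, then $G$ is trivially convex, so let $d\ge1$. We check convexity away from a set of codimension two, a standard device for polyhedral subdivisions (see [2]). Interiors are taken in the affine hull of $Z$.

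Let $Z_0$ be the union of the sets $AT$ over all faces with $\dim T\le d-2$. Fix $z\in\operatorname{int}Z\setminus Z_0$. We claim that $z\in\operatorname{int}AT'$ for some face $T'$ of dimension at most $d+1$.

Take a vertex of $Q_z$, and let $T$ be the smallest face of $Q$ containing it. Then $A$ is injective on $T$, and $z$ lies in the relative interior of $AT$. Since $z\notin Z_0$, the dimension of $T$ is $d$ or $d-1$. In the first case take $T'=T$.

In the second case, let $\ell$ be a non-constant affine function on $Z$ that vanishes on $AT$. It takes both signs on $Z$, because $z$ is an interior point. Choose a labeling $\bar x\in T$. Let $\ell_p(a)$ be the value of $\ell\circ A$ at the labeling obtained from $\bar x$ by giving pixel $p$ the label $a$. Since $\ell\circ A$ is affine and vanishes at $\bar x$,

$$\ell(Ax)=\sum_p\ell_p(x_p)\qquad\text{for all labelings }x.$$

Consequently there are pairs $(p,a)$ and $(q,a')$ with $\ell_p(a)>0>\ell_q(a')$. Neither label is allowed in $T$ at its pixel, since $\ell\circ A$ vanishes on $T$. Allowing both produces a face $T'$ of dimension $d+1$.

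Consider an affine function that is non-negative on $AT'$ and zero at $z$. It vanishes on $AT$, because $z$ is in the relative interior of $AT$, so it is a multiple of $\ell$. As $\ell$ takes both signs on $AT'$, the multiple is zero. Thus $AT'$ has no supporting hyperplane at $z$, which proves the claim.

For any $u\in T'$, the set $T'\cap Q_{Au}$ is a non-empty face of the fiber, so it contains a vertex of that fiber. By (d), $F(u)=G(Au)$. Since $F$ is convex on $T'$, the function $G$ is convex on $AT'$, which is a neighborhood of $z$.

**Global convexity of $G$** Fix $z\in\operatorname{int}Z\setminus Z_0$. The points $z'$ for which the segment $[z,z']$ meets $Z_0$ lie in finitely many affine subspaces of dimension at most $d-1$. For every other $z'\in\operatorname{int}Z$, the function $G$ is locally convex along the segment, and hence convex on it. Such pairs $(z,z')$ are dense in $Z\times Z$. By continuity, $G$ is convex on $Z$.

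By (9), $G\circ A$ is now a convex function that agrees with $E^2$ on labelings. The definition of $F$ gives $G\circ A\le F$. Together with (8), this yields $F=G\circ A$ and proves (c).

**Optimality of $d+1$** Take two labels and $n=d+1$. Let

$$(Ax)_i=2x_i+x_{d+1}\quad(1\le i\le d),\qquad E^2(x)=\|Ax\|^2.$$

The kernel of $A$ is spanned by $(1,\dots,1,-2)$, which has no zero entry. Hence $A$ is injective on every proper face of the cube, and the test in (d) is passed on all faces of dimension at most $d$.

The points $u=(\frac12,\dots,\frac12,0)$ and $u'=(0,\dots,0,1)$ have the same image under $A$. For labelings with $x_{d+1}=0$ we have $E^2(x)=4\sum_{i\le d}x_i$, so $F(u)=2d$. On the other hand, $F(u')=d$. Thus (c) fails. □
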